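# Sharp Round–Dimension Thresholds for Differentially Private Meta-Mediation Analysis with Linear Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-mediation analysis combines the mediator mechanism of one site, the outcome mechanism of another and the covariates of a target population. We determine how many communication rounds this requires when the transcript must be differentially private. The mediator is measured a fixed number $h$ of times and each site has $n$ records. The mechanisms are site-specific and linear in $d$ well-conditioned sub-Gaussian features. Fix $\varepsilon\le1$ and let $\delta=n^{-3}$ and $d\asymp n^\beta$ with $0<\beta<1$. With $R\le h$ rounds, a private estimator matches pooled least-squares g-computation to $o_P(n^{-1/2})$ if $\beta<(4R-3)/(6R-4)$. Above this threshold, no private $R$-round protocol is uniformly root-$n$ consistent. With $h+1$ rounds, the pooled estimator is matched for every $\beta<1$. The thresholds follow from minimax rates for every $R$. Up to logarithmic factors, these rates are exact for $d\lesssim(n\varepsilon)^{2/3}$, and for $d\lesssim n\varepsilon$ when $R>h$. The estimator runs in polynomial time. The lower bound allows messages of any length and reuse of records, and rests on a round-elimination argument built from Hardy's inequality.

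## 1 Introduction

Federated methods let institutions estimate causal effects without exchanging patient records (Xiong et al., 2023; Han et al., 2025). They have recently been developed for mediation (Jang et al., 2026). Beclin and Vo (2026) study indirect effects on survival when the mediator and outcome mechanisms are learned at different sites and transported to a third population. Their procedures keep records local but carry no formal privacy guarantee. They leave open what can be done with few communication rounds, and how to handle repeatedly measured mediators with time-varying confounders.

Under differential privacy (Dwork et al., 2006), these two questions are closely linked. With repeated measurements, the mediation formula alternates between the mediator site and the outcome site. A site can release a few summaries accurately or many summaries poorly, and which summaries matter depends on what the other site knows.

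Existing theory does not quantify this trade-off. Minimax rates under federated privacy are known for regression and M-estimation (Cai et al., 2024; Auddy, Peng and Paul, 2026). Interactive and non-interactive rates have been separated for quadratic functionals (Butucea et al., 2023) and for vertically partitioned regression (Auddy, Cai and Chakraborty, 2026). These separations compare two classes of protocols. Joseph et al. (2020) separate every pair of consecutive round numbers under local privacy, using the discrete pointer-chasing problem (Nisan and Wigderson, 1993). Matrix chains have also been studied in communication complexity (Klauck and Lim, 2019; Langberg et al., 2020). None of these results gives the estimation error attainable when there are too few rounds to follow a chain to its end.

In this paper, we find that error for mediation formulas with linear mechanisms, in a range of dimensions wide enough to locate every root-$n$ threshold. For fixed $\varepsilon$, successive rounds raise the admissible dimension through
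$$n^{1/2},\quad n^{5/8},\quad n^{9/14},\quad n^{13/20},\ \ldots$$
until round $h+1$, when it jumps to $n^{1-o(1)}$. Section 2 defines the estimand and the protocols. Section 3 constructs the estimator, and Section 4 gives the lower bound and the thresholds. Proofs are in the appendices.

## 2 Transported effects with repeatedly measured mediators

Consider a binary treatment $A$, an event time $T$ and the time-ordered variables
$$(V_0,\ldots,V_{J+1})=\bigl(L_0,M_1,L_1,\ldots,L_{h-1},M_h,I(T>\nu)\bigr),\qquad J=2h-1.$$
Here $L_0$ contains baseline covariates, $M_t$ is a vector of mediators, and $L_t$ contains survival status and time-varying confounders. For a target population $0$, a mediator site $p$ and an outcome site $k\neq p$, define
$$\theta^{a,a^*}_{k,p}=\int v_{2h}\prod_{t=1}^h dP_k(v_{2t}\mid \bar v_{2t-1},a)\,dP_p(v_{2t-1}\mid\bar v_{2t-2},a^*)\;dP_0(v_0),\tag{1}$$
where bars denote histories. The indirect effect is $\zeta_{k,p}=\theta^{a,1}_{k,p}-\theta^{a,0}_{k,p}$. For $h=1$, this is the functional of Beclin and Vo (2026). For general $h$, it is a cross-site version of the longitudinal mediation formula, whose causal interpretation is discussed by Zheng and van der Laan (2017). Our concern is its estimation.

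More generally, fix $J\ge1$ and call the mechanism generating $V_j$ *link $j$*. It is taken from a site $s_j$, its *owner*, and for $j\ge1$ from a treatment arm $a_j$. Consecutive links have different owners. This covers (1), as well as $J$ serial mediators learned at $J$ different sites.

Let $X_j\in\mathbb R^d$, $0\le j\le J$, be known features of $\bar V_j$. Put $X_{-1}=1$ and $X_{J+1}=V_{J+1}$. Suppose that $\mathbb E(X_j\mid\bar V_{j-1})=B_jX_{j-1}$ in arm $a_j$ of site $s_j$. Iterated expectations reduce the estimand to
$$\theta=B_{J+1}B_J\cdots B_1B_0.\tag{2}$$
The features may include earlier variables and nonlinear terms. Multiplying them by the at-risk indicator gives an additive discrete-time hazard model.

For a record at site $s_j$, let $O_j$ indicate that it is in the required arm and that $\bar V_j$ is observed, with $O_0=1$. Put $Z_j=O_jX_{j-1}$ and $Y_j=O_jX_j$. Let $\mathcal H_j$ be generated by $Z_j$ and the record's pairs $(Z_i,Y_i)$ with $i<j$ and $s_i=s_j$.

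**Assumption 1 (Linear mechanisms).** The sites are independent and each has $n$ i.i.d. records. For every link $j$ and all unit vectors $u,v$:

- (i) (Linearity) $\mathbb E(Y_j\mid\mathcal H_j)=B_jZ_j$, with operator norm $\|B_j\|\le\kappa$.
- (ii) (Positivity) $\mathbb E Z_jZ_j^\top\succeq I/\kappa$.
- (iii) (Tails) $\mathbb E\exp\{(u^\top Z_j)^2/\kappa^2\}\le2$ and $\mathbb E[\exp\{(v^\top(Y_j-B_jZ_j))^2/\kappa^2\}\mid\mathcal H_j]\le2$.

Here $\kappa$ is known and at least a sufficiently large absolute constant. Condition (i) accommodates censoring and missingness that, at each step, are independent of the next variable given the past. No model for them is needed. The design covariances are unknown, and nothing ties $B_j$ to the corresponding mechanism at another site.

Write $\Sigma_j$ and $\Gamma_j$ for the sample means of $Z_jZ_j^\top$ and $Y_jZ_j^\top$. Our benchmark is the g-computation estimator available with pooled, unprotected data:
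$$\hat\theta^{\rm pool}=\hat B_{J+1}\cdots\hat B_0,\qquad \hat B_j=\Gamma_j\Sigma_j^{-1}.$$

An *$R$-round protocol* starts from public randomness $\Pi_0$. In round $r$, all sites broadcast simultaneously. Each message is any measurable function of the sender's data, its private randomness and the previous transcript $\Pi_{r-1}$. The estimate is a function of $\Pi_R$.

**Assumption 2 (Privacy).** For all data sets $D,D'$ differing in one record at one site, and every event $E$,
$$\mathbb P(\Pi_R\in E\mid D)\le e^\varepsilon\,\mathbb P(\Pi_R\in E\mid D')+\delta,$$
where $0<\varepsilon\le1$ and $0<\delta\le n^{-3}$.

We call such protocols private. Constants $c,C$ depend only on $J$ and $\kappa$ unless indicated otherwise.

## 3 Federated estimation strategy

### 3.1 Local releases

Fix a link and drop its index. Set the noise level, clipping level and number of local iterations to
$$\tau=\frac{C_0(\log n)^{3/2}\sqrt{\log(1/\delta)}}{n\varepsilon},\qquad\lambda=C_1\log n,\qquad \ell=\lceil C_1\log n\rceil .$$
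We first choose a large constant $\kappa_1$, then large $C_1$ and $C_0$, and a small $c_0$.

For public vectors $x,y$ and $m\in\{1,d,d^2\}$, the *basic release* $[y^\top\Gamma x]_m$ is computed as follows. Clip each record's value $y^\top YZ^\top x$ to $\pm\lambda\|x\|\|y\|$, average, and add $\sqrt m\,\tau\|x\|\|y\|$ times a fresh standard normal. Define $[y^\top\Sigma x]_m$ likewise. Applying this coordinate by coordinate gives $[\Gamma x]_m$, $[\Gamma^\top y]_m$ and $[\Sigma x]_m$. Every basic release is included in the site's message.

Let ${\rm Solve}_m(x)=z_\ell$, where
$$z_0=0,\qquad z_{t+1}=z_t+(x-[\Sigma z_t]_m)/\kappa_1 .$$
This noisy gradient descent runs within one site and one round. Define
$$\langle Bx\rangle_m=[\Gamma\,{\rm Solve}_m(x)]_m,\qquad \langle B^\top y\rangle_m={\rm Solve}_m([\Gamma^\top y]_m).$$
With fresh releases $z={\rm Solve}_d(x)$ and $z'=\langle B^\top y\rangle_d$, also define
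$$\langle y^\top Bx\rangle=[y^\top\Gamma z]_1+z'^\top x-[z'^\top\Sigma z]_1 .$$

### 3.2 Forward and backward correction

Releasing a whole matrix costs noise of order $d\tau$ per entry, whereas releasing a vector costs only $\sqrt d\,\tau$. The algorithm therefore releases each matrix once, coarsely. It uses these matrices to propagate accurate vector corrections along the chain, as in the parareal method of Lions et al. (2001). Write $\tilde B_{j:i}=\tilde B_j\cdots\tilde B_{i+1}$, with $\tilde B_{i:i}=I$.

**Algorithm 1: Private g-computation in $R\le J+2$ rounds**

1. Set $x_j=y_j=0$ for $0\le j\le J$, and $x_{-1}=y_{J+1}=1$.
2. If $d^{3/2}\tau\le c_0$, the owner of each link $1\le j\le J$ releases in round 1 the matrix $\tilde B_j$ with columns $\langle B_je_l\rangle_{d^2}$, $l\le d$. Otherwise set $\tilde B_j=0$.
3. In every round, the owners release the terms needed to form the residuals
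$$\tilde f_j=\langle B_jx_{j-1}\rangle_d-x_j,\qquad\tilde b_j=\langle B_{j+1}^\top y_{j+1}\rangle_d-y_j,\qquad 0\le j\le J.$$
4. After every round except the last, update
$$x_j\leftarrow x_j+\sum_{i\le j}\tilde B_{j:i}\tilde f_i,\qquad y_i\leftarrow y_i+\sum_{j\ge i}\tilde B_{j:i}^\top\tilde b_j .$$
5. In the last round, the owners also release $\langle y_j^\top B_jx_{j-1}\rangle$. Return
$$\hat\theta=\sum_{j=0}^{J+1}\langle y_j^\top B_jx_{j-1}\rangle-\sum_{j=0}^Jy_j^\top x_j+\sum_{0\le i\le j\le J}\tilde b_j^\top\tilde B_{j:i}\tilde f_i .\tag{3}$$

If more than $J+2$ rounds are allowed, only $J+2$ are used. The first two sums in (3) have the form of a one-step estimator. The third estimates its second-order remainder.

For a noise level $s$, put $\gamma=d^{3/2}s$ and $\bar\gamma=\min(\gamma,1)$, and define
$$\Psi_R(s)=s(1+\gamma)+\sqrt d\,s\,\bar\gamma^{R-1}I(R\le J+1)+\frac{\bar\gamma^{2R-1}}{\sqrt d}\,I(2R\le J+1).\tag{4}$$
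The last term disappears once passes from the two ends of the chain can meet. The middle term disappears once a pass can cross the whole chain.

**Theorem 1 (Upper bound).** Algorithm 1 is private and runs in time polynomial in $n$ and $d$. Suppose that Assumption 1 holds and that either

- (a) $d^{3/2}\tau\le c_0$, or
- (b) $d\tau\le c_0$ and $2R\ge J+2$.

Then, for every $\alpha>0$, with probability at least $1-\alpha-C/n$,
$$|\hat\theta-\hat\theta^{\rm pool}|\le C_\alpha\Psi_R(\tau)\qquad\text{and}\qquad|\hat\theta^{\rm pool}-\theta|\le C_\alpha n^{-1/2}.$$

Running two copies in parallel, each with half the privacy budget, gives the same rates for $\zeta_{k,p}$, provided Assumption 1 holds for both choices of $a^*$.

## 4 Optimality and the number of rounds

For the lower bound, take the features $X_j=(1,V_j^\top)^\top$ with $V_j\in\mathbb R^{d-1}$ for individuals at risk. Let $\mathcal M$ be the resulting model under Assumption 1, and put $\sigma=1/(n\varepsilon)$.

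**Theorem 2 (Lower bound).** Suppose that $n,d\ge C$ and $d\sigma\le1$. For every $R\ge1$ and every private $R$-round protocol, there is a law in $\mathcal M$ under which
$$\mathbb P\left\{|\hat\theta-\theta|\ge c\left(n^{-1/2}+\frac{\Psi_R(\sigma)}{\sqrt{\log n}}\right)\right\}\ge\frac12 .$$
This law can be chosen to have randomized treatment, a binary survival outcome, and no censoring or missing values. In design (1), the same bound holds for $\zeta_{k,p}$.

Let $\mathcal E_R$ be the infimum of those $t$ for which some private $R$-round protocol has $\sup_{\mathcal M}\mathbb P(|\hat\theta-\theta|>t)\le1/3$. Under (a) or (b), with $n,d\ge C$, the two theorems give
$$c\{n^{-1/2}+\Psi_R(\sigma)/\sqrt{\log n}\}\le\mathcal E_R\le C\{n^{-1/2}+\Psi_R(\tau)\}.\tag{5}$$
The two sides agree up to powers of $\log n$ and $\log(1/\delta)$.

**Corollary 1 (Dimension thresholds).** Fix $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. Let $\delta=n^{-3}$, $d=\lfloor n^\beta\rfloor$ and
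$$\beta_R=\frac{4R-3}{6R-4}.$$

- (i) If $2R\ge J+2$ or $\beta<\beta_R$, then $\hat\theta-\hat\theta^{\rm pool}=o_P(n^{-1/2})$ uniformly under Assumption 1.
- (ii) If $2R\le J+1$ and $\beta>\beta_R$, then $\sqrt n\,\mathcal E_R\to\infty$. If also $\beta<2/3$, then $\mathcal E_R=n^{(3R-2)\beta-(2R-1)+o(1)}$.

In case (i), the private estimator inherits any root-$n$ limit distribution of the pooled estimator. In design (1), the condition $2R\ge J+2$ reads $R\ge h+1$. Thus $h+1$ rounds are necessary and sufficient to match the pooled analysis for all $\beta<1$.

*Table 1. Threshold exponent of $d$ for root-$n$ estimation in design (1).*

| Mediator measurements | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R=5$ |
|---|---|---|---|---|---|
| $h=1$ | 1/2 | 1 | 1 | 1 | 1 |
| $h=2$ | 1/2 | 5/8 | 1 | 1 | 1 |
| $h=3$ | 1/2 | 5/8 | 9/14 | 1 | 1 |
| $h=4$ | 1/2 | 5/8 | 9/14 | 13/20 | 1 |

Under stronger privacy, the later rounds matter too.

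**Corollary 2 (Every round counts).** Let $\varepsilon=n^{-1/2}$, $\delta=n^{-3}$ and $d=\lfloor n^\beta\rfloor$, with $J/(3J+1)<\beta<1/3$. For each $R\le J+1$, the ratio $\mathcal E_R/\mathcal E_{R+1}$ grows polynomially in $n$. Moreover, $\mathcal E_{J+2}=n^{-1/2+o(1)}$.

In particular, even with a single mediator measurement, three rounds can be polynomially better than two.

**Remark 4.1.** Theorem 2 applies to every larger model, including nonparametric ones. It does use the possibility that mechanisms differ across sites, which is the motivation for site-by-site estimands. If one source site observed every link under a common mechanism, it could compose them locally.

## 5 Conclusion

For linear mechanisms, the number of mediator measurements determines how many rounds a private federated analysis needs to match pooled least squares in every dimension $n^\beta$, $\beta<1$. With fewer rounds, the admissible dimension follows an explicit sequence of thresholds.

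Two questions remain. When $2R\le J+1$ and $(n\varepsilon)^{2/3}\ll d\le n\varepsilon$, Theorem 2 gives an error of order at least $(d\log n)^{-1/2}$, but we have not determined the exact rate. We also have no matching upper bound for nonlinear mechanisms.

## Appendix A Proof of Theorem 1

### A.1 Privacy and clipping

We use three facts about zero-concentrated differential privacy, or zCDP (Bun and Steinke, 2016).

- Adding $N(0,s^2)$ noise to a statistic of sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.
- These parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-differential privacy for every $\delta'>0$.

A basic release at level $m$ has sensitivity $2\lambda\|x\|\|y\|/n$, so it costs $2\lambda^2/(mn^2\tau^2)$. There are at most $Cm\ell$ releases at level $m$. For large $C_0$, the total cost is at most
$$C\ell\lambda^2/(n\tau)^2\le\varepsilon^2/\{32\log(1/\delta)\}.$$
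The transcript is therefore $(\varepsilon,\delta^2)$-differentially private.

Fix one basic release and one record. The directions $x,y$ are functions of the transcript. Suppose the transcript were computed with that record replaced by an independent copy. The directions would then be independent of the original record, and by Assumption 1 its value would exceed the clipping level with probability at most $4e^{-c\lambda}\le n^{-6}$. By privacy, the probability for the actual transcript is at most $e^\varepsilon n^{-6}+\delta^2$.

There are at most $Cnd^2\ell\le Cn^4$ pairs of a release and a record. Hence, with probability at least $1-C/n^2$, the algorithm coincides with its unclipped version using the same normal draws. We analyze that version.

### A.2 The pooled estimator

For i.i.d. sub-Gaussian vectors in $\mathbb R^q$, the sample second-moment matrix is within any fixed operator-norm distance of its mean with probability at least $1-2e^{-cn}$, once $n\ge Cq$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Since $d\tau\le c_0$ implies $n\ge Cd$, the event
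$$\mathcal R=\{I/\kappa_1\preceq\Sigma_j\preceq\kappa_1I\text{ and }\|\Gamma_j\|\le\kappa_1\text{ for all }j\}$$
has probability at least $1-C/n$.

Telescoping gives
$$\hat\theta^{\rm pool}-\theta=\sum_jB_{J+1}\cdots B_{j+1}(\hat B_j-B_j)\hat u_{j-1},\qquad \hat u_{j-1}=\hat B_{j-1}\cdots\hat B_0 .$$
Condition on all pairs of the links before $j$ and on all the $Z_j$. When $\Sigma_j$ is invertible, Assumption 1 makes the $j$th term centered, with variance at most $C\hat u_{j-1}^\top\Sigma_j^{-1}\hat u_{j-1}/n$. This is at most $C/n$ on an event that contains $\mathcal R$ and is measurable under the conditioning. Chebyshev's inequality proves the second bound of the theorem.

### A.3 Accuracy of the local releases

From now on, condition on data in $\mathcal R$. Write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$, where the expectation is over the normal draws. Put $\gamma=d^{3/2}\tau$ and $\eta=d\tau$.

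Without noise, ${\rm Solve}_m(x)=Qx$, where $Q=(I-H^\ell)\Sigma^{-1}$ is symmetric and $H=I-\Sigma/\kappa_1$. Since $\|H\|\le1-\kappa_1^{-2}$, the choice of $\ell$ gives $\|Q-\Sigma^{-1}\|\le n^{-2}$. Put $\bar B=\Gamma Q$ and $\bar\theta=\bar B_{J+1}\cdots\bar B_0$. Then $|\bar\theta-\hat\theta^{\rm pool}|\le Cn^{-2}\le C\tau$.

**Lemma 1.** Let $x,y$ be fixed and $dm\tau^2\le c_0^2$. Then $\langle Bx\rangle_m$ has mean $\bar Bx$ and covariance at most $Cm\tau^2\|x\|^2I$. Likewise, $\langle B^\top y\rangle_m$ has mean $\bar B^\top y$ and covariance at most $Cm\tau^2\|y\|^2I$. If $d\tau\le c_0$, then
$$\|\langle y^\top Bx\rangle-y^\top\bar Bx\|_2\le C\tau(1+\gamma)\|x\|\|y\|.$$

*Proof.* The mean of $z_t$ follows the noiseless recursion, so $\|\mathbb Ez_t\|\le\kappa_1\|x\|$. The noise added at step $t$ is conditionally centered, with covariance at most $m\tau^2\|z_t\|^2I$. Thus $q_t=\|{\rm Cov}(z_t)\|$ satisfies
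$$q_{t+1}\le(1-\kappa_1^{-2})q_t+m\tau^2(\kappa_1^2\|x\|^2+dq_t).$$
If $c_0^2\le\kappa_1^{-2}/2$, it follows that $q_t\le Cm\tau^2\|x\|^2$ and $\|z_t\|_2\le C\|x\|$. The laws of total expectation and covariance give the first two claims.

For the last claim, let $x,y$ be unit vectors. Put $z_*=\Sigma^{-1}x$ and $z_*'=\hat B^\top y$. Then
$$y^\top\Gamma z+z'^\top x-z'^\top\Sigma z=y^\top\hat Bx-(z'-z_*')^\top\Sigma(z-z_*).$$
The errors $z-z_*$ and $z'-z'_*$ are independent, with second-moment matrices at most $Cd\tau^2I$. The last term therefore has second moment at most $Cd^3\tau^4=C\gamma^2\tau^2$. The two level-one noises and the replacement of $\hat B$ by $\bar B$ add at most $C\tau$. ∎

### A.4 Contraction of the residuals

Define the exact residuals $f_j=\bar B_jx_{j-1}-x_j$ and $b_j=\bar B_{j+1}^\top y_{j+1}-y_j$.

In every round, $x_i,f_i,\tilde f_i$ depend only on the draws of links $0,\ldots,i$. Similarly, $y_j,b_j,\tilde b_j$ depend only on the draws of links $j+1,\ldots,J+1$. For $i\le j$, these two groups and the matrices $\tilde B_{i+1},\ldots,\tilde B_j$ are therefore mutually independent.

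Put $E_j=\tilde B_j-\bar B_j$. If $\gamma\le c_0$, its columns are independent and centered. Lemma 1 then gives, for fixed unit vectors $x,y$,
$$\|y^\top E_jx\|_2\le C\eta,\qquad\|E_jx\|_2+\|E_j^\top y\|_2\le C\bar\gamma.\tag{6}$$
If $\gamma>c_0$, then $E_j=-\bar B_j$ and the second bound still holds.

By independence and induction over the rounds, all $x_j$ and $y_j$ have $L^2$ norm at most $C$. Consequently, $\tilde f_j-f_j$ and $\tilde b_j-b_j$ have second-moment matrices at most $Cd\tau^2I$, and $L^2$ norms at most $C\eta$.

The increment of $x_j$ in step 4 is $\Delta_j=\tilde B_j\Delta_{j-1}+\tilde f_j$, with $\Delta_0=\tilde f_0$. Hence
$$f_j^{\rm new}=(f_j-\tilde f_j)-E_j\Delta_{j-1},\tag{7}$$
where the last term is absent for $j=0$. Since $E_j$ is independent of $\Delta_{j-1}$,
$$\|f_j^{\rm new}\|_2\le C\eta+C\bar\gamma\max_{i<j}\|f_i\|_2 .$$
The backward residuals behave symmetrically. After $r$ updates, induction gives
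$$\|f_i\|_2\le C\{\eta+\bar\gamma^rI(i\ge r)\},\qquad\|b_j\|_2\le C\{\eta+\bar\gamma^rI(j\le J-r)\}.\tag{8}$$

### A.5 Remainder term

Let $\bar v_i=(\bar B_{J+1}\cdots\bar B_{i+1})^\top$. Two telescoping sums give
$$\bar v_i-y_i=\sum_{j=i}^J\bar B_{j:i}^\top b_j,\qquad\sum_{i=0}^J\bar v_i^\top f_i=\bar\theta-\bar B_{J+1}x_J .$$
Combining them yields the exact identity
$$\bar\theta=\sum_{j=0}^{J+1}y_j^\top\bar B_jx_{j-1}-\sum_{j=0}^Jy_j^\top x_j+\sum_{i\le j}b_j^\top\bar B_{j:i}f_i .$$
Subtract this from (3) and use (8) with $r=R-1$. There are three kinds of error.

*Scalar releases.* By Lemma 1 and the independence of $x_{j-1}$ and $y_j$, these contribute at most $C\tau(1+\gamma)$.

*Vector releases.* By independence, and since $\sqrt d\,\tau\eta=\gamma\tau$,
$$\|\tilde b_j^\top\tilde B_{j:i}\tilde f_i-b_j^\top\tilde B_{j:i}f_i\|_2\le C\sqrt d\,\tau(\|\tilde f_i\|_2+\|b_j\|_2)\le C\Psi_R(\tau).$$

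*Matrix releases.* It remains to bound $b_j^\top(\tilde B_{j:i}-\bar B_{j:i})f_i$ for $i<j$. Both indicators in (8) can equal one only if $R-1\le i<j\le J-R+1$, which forces $2R\le J+1$.

Suppose first that $\gamma\le c_0$. Expand $\tilde B_{j:i}-\bar B_{j:i}=\sum_{l=i+1}^j\bar B_{j:l}E_l\tilde B_{l-1:i}$. By (6), the error has $L^2$ norm at most
$$C\eta\|f_i\|_2\|b_j\|_2\le C\{\eta^3+\eta^2\gamma^{R-1}I(R\le J+1)+\eta\gamma^{2R-2}I(2R\le J+1)\}.$$
This is at most $C\Psi_R(\tau)$, because $\eta^3=\gamma^2\tau$, $\eta^2=\gamma\sqrt d\,\tau$ and $\eta=\gamma/\sqrt d$.

Suppose next that $\gamma>c_0$. Then (b) holds, so $i<R-1$ or $j>J-R+1$. By symmetry, assume the former. Recursion (7) now reads $f_i^{\rm new}=(f_i-\tilde f_i)+\bar B_i\tilde f_{i-1}$. By induction, $\|u^\top f_i\|_2\le C\sqrt d\,\tau$ for every unit vector $u$ after more than $i$ updates. The error is therefore at most $C\sqrt d\,\tau\|b_j\|_2\le C\Psi_R(\tau)$.

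Thus $\|\hat\theta-\bar\theta\|_2\le C\Psi_R(\tau)$, and Markov's inequality completes the proof. ∎

## Appendix B Proof of Theorem 2

We write $d$ for the dimension $d-1$ of $V_j$, which changes only constants. Now $\gamma=d^{3/2}\sigma$. The proof shows that each round can shrink the uncertainty about a partial product by at most a factor of order $\bar\gamma$.

### B.1 A Gaussian experiment

Let $\Theta=(W_0,\ldots,W_{J+1})$ have independent $N(0,1/d)$ entries. Here $W_0$ is a column, $W_{J+1}$ is a row, and the others are $d\times d$ matrices. Put $u_{-1}=1$ and
$$u_j=W_j\cdots W_0,\qquad v_j=(W_{J+1}\cdots W_{j+1})^\top,\qquad\vartheta=W_{J+1}\cdots W_0 .$$

At each site, treatment is assigned by a fair coin. Let $I_j$ indicate that the site owns link $j$ and, for $j\geq1$, that $A=a_j$. With $V_{-1}=1$ and independent $\xi_j\sim N(0,I)$, generate
$$V_j=I_jW_jV_{j-1}+\xi_j\quad(j\le J),\qquad\mathbb P(V_{J+1}=1\mid\text{past})=F(\omega I_{J+1}W_{J+1}V_J).$$
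The function $F$ is smooth, takes values in $[1/8,7/8]$, satisfies $|F'|\le1$, and equals $1/2+t$ for $|t|\le1/4$. The scale is $\omega=c/\sqrt{\log n}$. Nobody fails before the last step.

To obtain laws in $\mathcal M$, restrict to $\max_j\|W_j\|\le3$. This event has prior probability at least $1-2(J+2)e^{-d/2}$ (Vershynin, 2012, Corollary 5.35). Replace $\xi_j$ by zero whenever $|v_j^\top\xi_j|>3\|v_j\|\sqrt{\log n}$. The modified and original data coincide with probability at least $1-C/n$.

Under any combination of the modified mechanisms, $W_{J+1}V_J$ is a sum of some of the terms $\vartheta$ and $v_j^\top\xi_j$. It is therefore bounded by $C\sqrt{\log n}$. With a small constant in $\omega$, only the linear part of $F$ is used. The modified noises are symmetric and sub-Gaussian, with covariance at least $I/2$. Thus Assumption 1 holds with
$$B_0=(1,W_0^\top)^\top,\qquad B_j={\rm diag}(1,W_j),\qquad B_{J+1}=(1/2,\ \omega W_{J+1}),$$
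and $\theta=1/2+\omega\vartheta$. In design (1), taking $a_j=1$ on the mediator links gives $\theta^{a,0}_{k,p}=1/2$ and $\zeta_{k,p}=\omega\vartheta$.

It suffices to treat each term of the bound separately. For all terms except $n^{-1/2}$ and $\sigma$, we work in the unmodified Gaussian experiment. We show that any estimate $\hat\vartheta(\Pi_R)$ errs by a constant multiple of that term with probability at least $0.9$. Averaging over the prior and using the coupling then produces a law in $\mathcal M$ as required.

### B.2 The posterior score

Let $G$ be the gradient in $W_j$ of the log-likelihood of the data. Define
$$\hat S_j^r=\mathbb E(G\mid\Pi_r,\Theta),\qquad S_j^r=\hat S_j^r-dW_j .$$
Call a random object *$(r,j)$-free* if it is a function of $\Pi_r$, the parameters other than $W_j$, and auxiliary randomness independent of the experiment. In this appendix, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

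Part (i) of the next lemma adapts known information bounds (Barnes et al., 2020; Cai et al., 2023, 2024). Part (ii) is the rectangle property of communication protocols.

**Lemma 2.**

- (i) $\mathbb E\|\hat S_j^r\|_F^2\le C\sigma^{-2}$. Hence $\mathbb E\|S_0^r\|^2\le C\sigma^{-2}$, and $\mathbb E\|S_j^r\|_F^2\le Cd^3/\bar\gamma^2$ for $1\le j\le J$.
- (ii) Given $\Pi_{r-1}$ and any subset of the parameters, $S_j^r$ is independent of the neighboring parameters $W_{j\pm1}$. The same holds with $\Pi_r$ in place of $\Pi_{r-1}$.
- (iii) Let $U$ be a bounded $(r,j)$-free direction. Let $\phi$ be a bounded function of $\Pi_r$, $\Theta$ and the auxiliary randomness, uniformly Lipschitz along the lines $W_j+tU$. Then $\mathbb E\,\partial_U\phi=-\mathbb E\,\phi\langle S_j^r,U\rangle$.

*Proof.* (i) Fix $\Theta$ and write $G=\sum_{i=1}^nG_i$, summing over the owner's records. The owner does not own link $j-1$, so $V_{j-1}=\xi_{j-1}$ at that site, with $\xi_{-1}=1$. For $j\le J$, a record's score is $I_j\xi_j\xi_{j-1}^\top$. For $j=J+1$, it is a bounded multiple of $\xi_J^\top$. In both cases $G_i$ is centered, $\mathbb E\langle U,G_i\rangle^2\le C\|U\|_F^2$ for fixed $U$, and $\mathbb E\|G_i\|_F^4\le Cd^4$.

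Write $\hat S=\hat S^r_j$ as a function of the transcript. Put $\mathcal I=\mathbb E\|\hat S\|_F^2=\sum_i\mathbb EN_i$, where $N_i=\langle\hat S(\Pi_r),G_i\rangle$. Let $N_i'=\langle\hat S(\Pi_r'),G_i\rangle$, where $\Pi'_r$ is computed with record $i$ replaced by an independent copy. Then $\mathbb EN_i'=0$ and $\mathbb E|N_i'|\le C\sqrt{\mathcal I}$. Since $\mathbb E\|G\|_F^4\le Cn^2d^4$, the Jensen and Cauchy–Schwarz inequalities bound the second moments of $N_i$ and $N_i'$ by $Cnd^4$.

Privacy compares the tail probabilities of $N_i$ and $N_i'$ in both directions. Integrate these comparisons up to a level $t$, and use the second moments beyond $t$. This gives
$$\mathbb EN_i\le\mathbb EN_i'+2\varepsilon\,\mathbb E|N_i'|+2\delta t+Cnd^4/t .$$
Take $t=d^2\sqrt{n/\delta}$ and sum over $i$. As $\delta\le n^{-3}$, we obtain $\mathcal I\le Cn\varepsilon\sqrt{\mathcal I}+Cd^2$. Since $d\sigma\le1$, this yields $\mathcal I\le C\sigma^{-2}$. Finally, $\mathbb E\|dW_j\|_F^2$ equals $d^2$ for a vector and $d^3$ for a matrix, and $\sigma^{-2}=d^3/\gamma^2$.

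(ii) Group each site's parameters, data and private randomness into a block. The blocks are initially independent. Conditioning on a separate function of each block preserves independence. By induction, the blocks are independent given any $\Pi_r$ and any subset of the parameters. It follows that $S_j^r$ is a function of $\Pi_{r-1}$, the round-$r$ message of $s_j$ and the parameters of $s_j$. The parameters $W_{j\pm1}$ belong to other blocks.

(iii) Condition on the data, all randomness and the other parameters. This fixes $\Pi_r$ and $U$. The conditional density of $W_j$ is smooth and positive, with logarithmic gradient $G-dW_j$. Integrate by parts along $U$. Then replace $G$ by its conditional expectation given $\Pi_r$, $\Theta$ and the auxiliary randomness. ∎

**Lemma 3 (Small-ball inequalities).**

- (i) Let $1\le j\le J$. Suppose that a unit vector $w$, a vector $x$ with $w^\top x>0$, and a subspace $\mathcal V$ of dimension at most $d/2$ are $(r,j)$-free. Then
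$$\mathbb E\frac{(w^\top x)^2}{{\rm dist}(W_jx,\mathcal V)^2}\le\frac{16}{d^2}\,\mathbb E\|S_j^rw\|^2 .$$
The same holds with $W_j$ and $S_j^r$ transposed.
- (ii) Let $U$ be a bounded $(R,j)$-free direction, and suppose that $D=\partial_U\vartheta\ne0$ almost surely. Then, for $t>0$,
$$\mathbb P(|\hat\vartheta-\vartheta|<t|D|)\le t\,\mathbb E|\langle S_j^R,U\rangle| .$$

*Proof.* (i) We apply the classical proof of Hardy's inequality to the posterior. Let $P$ project onto $\mathcal V^\perp$ and put $z=PW_jx/(w^\top x)$. Moving $W_j$ along $U_l=e_lw^\top$ moves $z$ along $Pe_l$. For $t>0$, let $\phi_l=z_l/(\|z\|^2+t)$. For $d\ge8$,
$$\sum_l\partial_{U_l}\phi_l=\frac{{\rm tr}P}{\|z\|^2+t}-\frac{2\|z\|^2}{(\|z\|^2+t)^2}\ge\frac{d/4}{\|z\|^2+t}.$$
Lemma 2(iii) and the Cauchy–Schwarz inequality give
$$\frac d4\,\mathbb E\frac1{\|z\|^2+t}\le\bigl(\mathbb E\|S_j^rw\|^2\bigr)^{1/2}\Bigl(\mathbb E\frac1{\|z\|^2+t}\Bigr)^{1/2}.$$
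Rearrange and let $t\downarrow0$.

(ii) Since $\vartheta$ is linear in $W_j$, the derivative $D$ is $(R,j)$-free. Apply Lemma 2(iii) to $(\vartheta-\hat\vartheta)/D$ clipped to $[-t,t]$. ∎

### B.3 Round elimination

The uncertainty left by a protocol need not be isotropic, and the next site could concentrate its budget on the most uncertain directions. The following lemma extracts a direction on which it cannot concentrate.

**Lemma 4 (A spread-out direction).** Let $u\in\mathbb R^d$ have a conditional density given a $\sigma$-field $\mathcal G$. There is a subspace $\mathcal V$ of dimension at most $d/2$, depending only on $\mathcal G$ and fresh auxiliary randomness, with the following property. The normalized projection $w$ of $u$ onto $\mathcal V^\perp$ satisfies
$$w^\top u={\rm dist}(u,\mathcal V)>0,\qquad\mathbb E(ww^\top\mid\mathcal G)\preceq\frac2d I .$$

*Proof.* Let $m=\lceil d/2\rceil$. Draw $u^1,\ldots,u^m$ independently from the conditional law of $u$, and draw $N$ uniformly from $\{1,\ldots,m\}$. Set $\mathcal V={\rm span}(u^1,\ldots,u^{N-1})$. Let $w^1,\ldots,w^m$ be the Gram–Schmidt orthonormalization of the draws. Given $\mathcal G$, the vector $w$ has the same law as $w^N$. The claim follows from $\sum_lw^lw^{l\top}\preceq I$. ∎

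The density condition holds in every application below. Indeed, each $W_j$ has a conditional density given the transcript and any of the other parameters, and the partial products are almost surely nonzero.

**Lemma 5 (Round elimination).** For every $\alpha>0$ there is $c_\alpha>0$ such that, for every $(r,j)$-free subspace $\mathcal V$ of dimension at most $d/2$,
$$\mathbb P\{{\rm dist}(u_j,\mathcal V)\le c_\alpha\bar\gamma^r\}\le\alpha\qquad\text{if }0\le r\le j\le J,$$
$$\mathbb P\{{\rm dist}(v_{j-1},\mathcal V)\le c_\alpha\bar\gamma^r\}\le\alpha\qquad\text{if }j\ge1,\ 0\le r\le J+1-j .$$

*Proof.* We prove the first claim by induction on $r$. The second follows by reversing and transposing the chain.

For $r=0$, the matrix $W_j$ is independent of $(\mathcal V,u_{j-1})$. Conditionally, ${\rm dist}(u_j,\mathcal V)^2$ has the law of $\|u_{j-1}\|^2\chi_q^2/d$ with $q\ge d/2$. Also, $\|u_{j-1}\|^2$ is distributed as a product of $j$ independent $\chi^2_d/d$ variables. This gives the claim.

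For $r\ge1$, apply Lemma 4 to $u_{j-1}$, with $\mathcal G$ generated by $\Pi_{r-1},W_0,\ldots,W_{j-2}$. We obtain an $(r-1,j-1)$-free subspace $\mathcal V'$ and an $(r,j)$-free unit vector $w$. By Lemma 2(ii), $w$ and $S_j^r$ are independent given $\mathcal G$. Hence
$$\mathbb E\|S_j^rw\|^2\le\frac2d\,\mathbb E\|S_j^r\|_F^2\le\frac{Cd^2}{\bar\gamma^2}.\tag{9}$$
Lemma 3(i), with $x=u_{j-1}$, now gives
$$\mathbb E\frac{{\rm dist}(u_{j-1},\mathcal V')^2}{{\rm dist}(u_j,\mathcal V)^2}\le\frac C{\bar\gamma^2}.$$
By Markov's inequality, ${\rm dist}(u_j,\mathcal V)\ge c\sqrt\alpha\,\bar\gamma\,{\rm dist}(u_{j-1},\mathcal V')$ except with probability $\alpha/2$. Apply the induction hypothesis to $\mathcal V'$ at level $\alpha/2$. There are at most $J$ induction steps, so $c_\alpha$ depends only on $\alpha$ and $J$. ∎

### B.4 The terms of the lower bound

Below, constants are chosen so that each exceptional event has probability at most $0.01$.

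*The term $\bar\gamma^{2R-1}/\sqrt d$, for $2R\le J+1$.* Write $\vartheta=v_R^\top W_Ru_{R-1}$. Construct $w$ from $u_{R-1}$ as in the proof of Lemma 5, with $r=j=R$. Construct $w'$ from $v_R$ by Lemma 4, with $\mathcal G'$ generated by $\Pi_{R-1}$ and all parameters except $W_R$ and $W_{R+1}$.

The direction $U=w'w^\top$ is $(R,R)$-free. Since $R-1\le J-R$, Lemma 5 applies on both sides and gives
$$D=(w'^\top v_R)(w^\top u_{R-1})\ge c\bar\gamma^{2R-2}$$
outside two exceptional events. Condition on $\mathcal G'$ and the randomness used for $w$. Then $w$ is fixed and $w'$ is independent of $S_R^R$. By (9),
$$\mathbb E(w'^\top S_R^Rw)^2\le\frac2d\,\mathbb E\|S_R^Rw\|^2\le\frac{Cd}{\bar\gamma^2}.$$
Lemma 3(ii), with $t=c\bar\gamma/\sqrt d$, gives the required error.

*The term $\sqrt d\,\sigma\bar\gamma^{R-1}$, for $R\le J+1$.* Write $\vartheta=v_0^\top W_0$. Construct $w'$ from $v_0$ by Lemma 4, conditioning on $\Pi_{R-1},W_2,\ldots,W_{J+1}$. Lemma 5 gives $D=w'^\top v_0\ge c\bar\gamma^{R-1}$ outside an exceptional event. Lemma 2 gives $\mathbb E(w'^\top S_0^R)^2\le C/(d\sigma^2)$. Apply Lemma 3(ii) with $U=w'$ and $t=c\sqrt d\,\sigma$.

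*The term $\gamma\sigma$, for every $R$.* This is a counterpart of the two-party inner-product bound of McGregor et al. (2010). Let $\mathcal G$ be generated by $\Pi_R,W_2,\ldots,W_{J+1}$. Let $\mathcal V$ be spanned by the top $\lfloor d/2\rfloor$ eigenvectors of $\mathbb E(S_0^RS_0^{R\top}\mid\mathcal G)$. The remaining eigenvalues are at most $2/d$ times the trace.

Let $w'$ be the normalized projection of $v_0$ onto $\mathcal V^\perp$. It is $(R,0)$-free and independent of $S_0^R$ given $\mathcal G$. Hence $\mathbb E(w'^\top S_0^R)^2\le C/(d\sigma^2)$.

To bound $D={\rm dist}(v_0,\mathcal V)$, put $w=v_1/\|v_1\|$. Under the prior, $w$ is independent of $W_1$, so
$$\mathbb E\|S_1^{R\top}w\|^2\le2\,\mathbb E\|\hat S_1^R\|_F^2+2d^2\le C\sigma^{-2}.$$
The transposed form of Lemma 3(i), with $x=v_1$, gives $\mathbb E(\|v_1\|^2/D^2)\le C/(d\sigma)^2$. Outside two exceptional events, $\|v_1\|\ge c$ and $D\ge cd\sigma$. Lemma 3(ii), with $t=c\sqrt d\,\sigma$, gives an error of at least $cd^{3/2}\sigma^2=c\gamma\sigma$.

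*The terms $n^{-1/2}$ and $\sigma$.* Use the construction of B.1 with noise vectors of independent random signs, $W_0=e_1$ and $W_1=\cdots=W_J=I$. Let the outcome probability be $1/2+\mu I_{J+1}e_1^\top V_J$, where $|\mu|\le1/\{4(J+2)\}$. These laws lie in $\mathcal M$ and have $\theta=1/2+\mu$. In design (1), $\zeta_{k,p}=\mu$.

Give $\mu$ a squared-cosine prior vanishing at the endpoints. Its Fisher information is bounded, and so is each record's score. The proof of Lemma 2(i) with $d=1$, together with Jensen's inequality, bounds the second moment of the posterior score by $C\min(n,\sigma^{-2})$. The integration by parts in Lemma 3(ii) then gives
$$\mathbb P(|\hat\theta-\theta|<t)\le Ct\min(\sqrt n,\sigma^{-1}).$$
Taking $t=c\max(n^{-1/2},\sigma)$ completes the proof. ∎

## Appendix C Proofs of the corollaries

*Corollary 1.* Both $\sigma$ and $\tau$ equal $n^{-1+o(1)}$. Since $\beta<1$, the first two terms of (4) are $o(n^{-1/2})$. If $2R\ge J+2$, condition (b) holds and there is no third term.

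Suppose that $2R\le J+1$. For $\beta<2/3$, condition (a) holds and the third term equals $n^{(3R-2)\beta-(2R-1)+o(1)}$. Its exponent crosses $-1/2$ at $\beta=\beta_R<2/3$. For $\beta\ge2/3$, the third term of $\Psi_R(\sigma)$ is of order $n^{-\beta/2}$, which is polynomially larger than $n^{-1/2}$. Theorems 1 and 2 give the claims. ∎

*Corollary 2.* Now $\sigma=n^{-1/2}$ and $\gamma\asymp n^{(3\beta-1)/2}$, so condition (a) holds. Put $q_R=\sqrt d\,\gamma^{R-1}$. The restrictions on $\beta$ make $q_{J+1}$ and each ratio $q_R/q_{R+1}$ grow polynomially in $n$. By (5), up to logarithmic factors,
$$\sqrt n\,\mathcal E_R\asymp\begin{cases}q_R^2,&2R\le J+1,\\ q_R,&(J+1)/2<R\le J+1,\\ 1,&R\ge J+2.\end{cases}$$
Each step from $R=1$ to $R=J+2$ therefore gains a polynomial factor. ∎
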